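\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Card}{\operatorname{Card}}
\newcommand{\eop}{\hspace*{\fill}$\Box$}

\begin{document}

\begin{center}
{\Large\bf A short proof of Samb's auxiliary results for the kernel
estimator of a regression error density}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
We observe $n$ independent copies $(X_i,Y_i)$ of a pair
$(X,Y)\in\R^d\times\R$ which obeys
$$
Y=m(X)+\varepsilon,
$$
with an unknown smooth function $m$ and a centered error $\varepsilon$
independent of $X$. Samb (2010, 2011) estimates the density $f$ of
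$\varepsilon$ by smoothing leave-one-out residuals. The analysis of that
estimator rests on four bounds, which are the results of Samb (2012,
Propositions 3.1--3.4). This note proves all four, the third in a sharper
form. Three of them concern sums of dependent terms, and were obtained by
separate studies of pairwise covariances. Here each follows in a few lines
from a single variance inequality, and no covariance is computed.

\section{Construction of the estimator}

Fix a subset $\X_0$ of the support $\X$ of $X$, kernels $K_0$ on $\R^d$ and
$K_1$ on $\R$, and bandwidths $b_0,b_1$ depending on $n$. Only the residuals
with index in $J=\{i:X_i\in\X_0\}$ are used. For $i\in J$, put $w_{ii}=0$ and
$$
w_{ij}=\frac{K_0((X_j-X_i)/b_0)}{\sum_{k\neq i}K_0((X_k-X_i)/b_0)}
\quad(j\neq i),
\qquad
\widehat m_{in}=\sum_{j}w_{ij}Y_j .
$$
With probability tending to one none of these denominators vanishes
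(Lemma~\ref{design}), so the convention adopted in that case is immaterial.
The estimator of $f(e)$ is
$$
\widehat f_n(e)=\frac{1}{b_1\Card J}\sum_{i\in J}
K_1\left(\frac{Y_i-\widehat m_{in}-e}{b_1}\right).
$$
The first-step error $\Delta_{in}=\widehat m_{in}-m(X_i)$ equals
$\beta_{in}+\Sigma_{in}$, where
$$
\beta_{in}=\sum_j w_{ij}\bigl(m(X_j)-m(X_i)\bigr),
\qquad
\Sigma_{in}=\sum_j w_{ij}\varepsilon_j .
$$
Write $\kappa_{\ell i}=K_1^{(\ell)}((\varepsilon_i-e)/b_1)$. By Taylor's
formula, the $i$th term of the sum defining $\widehat f_n(e)$ is
$$
\kappa_{0i}-\frac{\beta_{in}\kappa_{1i}}{b_1}
-\frac{\Sigma_{in}\kappa_{1i}}{b_1}
+\frac{\zeta_{in}}{2b_1^2}-\frac{R_{in}}{2b_1^3},
$$
with
$$
\zeta_{in}=\Delta_{in}^2\kappa_{2i},
\qquad
R_{in}=\Delta_{in}^3\int_0^1(1-t)^2
K_1^{(3)}\left(\frac{\varepsilon_i-t\Delta_{in}-e}{b_1}\right)dt .
$$
Each of the four propositions deals with one of these four corrections.

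\section{Assumptions}

\begin{description}
\item[$(A_1)$] {\it $\X_0$ is bounded, and its closure lies in the interior
of $\X$.}
\item[$(A_2)$] {\it $X$ has a density $g$ which is of class $C^2$ on $\X$ and
positive on the closure of $\X_0$.}
\item[$(A_3)$] {\it $m$ is of class $C^2$ on $\X$.}
\item[$(A_4)$] {\it $\varepsilon$ is independent of $X$, with
$\E\varepsilon=0$ and $\E\varepsilon^6<\infty$.}
\item[$(A_5)$] {\it $f$ is of class $C^2$ on $\R$, and $f$, $f^{(1)}$,
$f^{(2)}$ are bounded.}
\item[$(A_6)$] {\it $K_0$ is even and continuous, vanishes off
$[-1/2,1/2]^d$, and has integral one.}
\item[$(A_7)$] {\it $K_1$ is compactly supported and of class $C^3$.}
\item[$(A_8)$] {\it $b_0\to0$ and $nb_0^{d+2}/\ln n\to\infty$.}
\item[$(A_9)$] {\it $b_1\to0$.}
\end{description}

Both kernels may take negative values. Apart from the word ``bounded'' in
$(A_1)$, each condition follows from the one with the same number in Samb
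(2012). We do not need that paper's bounds on $e^pf(e)$ for $p>0$, its moment
conditions on $K_1$, or its further restrictions on the bandwidths.

Boundedness of $\X_0$ is explicit in Samb (2010), where $\X$ is compact. It is
tacit in Samb (2012), whose proofs bound $1/g$ and the derivatives of $m$
uniformly on $\X_0$, and it cannot be omitted. To see this, let $d=1$, let $X$
be standard logistic, and take $\X_0=[0,\infty)$, $m(x)=x$, $b_0=n^{-1/5}$ and
$K_0>0$ on $(-1/2,1/2)$. The variables $U_i=(X_i-\ln(nb_0))/b_0$ satisfy
$n\Pb(U_1\in[s,t])\to t-s$. Hence, with probability tending to
$\exp(-2)/100$, the interval $[-1,1]$ contains exactly two of them, some
$U_i\in[0,0.1]$ and some $U_j\in[0.2,0.3]$. In that case
$\beta_{in}=X_j-X_i\geq b_0/10$, so the first claim of
Proposition~\ref{P1} fails.

\section{Auxiliary results}

Assumptions $(A_1)$--$(A_9)$ are in force from now on, and $e\in\R$ is
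arbitrary. The symbols $\E_n$ and $\Var_n$ denote mean and variance
conditionally on $X_1,\ldots,X_n$, and we abbreviate
$$
N=nb_0^d,\qquad r_n=b_0^4+\frac{1}{nb_0^d}.
$$

\begin{prop}\label{P1}
The bias terms satisfy $\max_{i\in J}|\beta_{in}|=O_\Pb(b_0^2)$ and
$$
\sum_{i\in J}\beta_{in}\kappa_{1i}
=O_\Pb(b_0^2)\left(nb_1^2+(nb_1)^{1/2}\right).
$$
\end{prop}

\begin{prop}\label{P2}
The linear noise terms satisfy
$$
\sum_{i\in J}\Sigma_{in}\kappa_{1i}
=O_\Pb\left(nb_1^4+\frac{b_1}{b_0^d}\right)^{1/2}.
$$
\end{prop}

\begin{prop}\label{P3}
The quadratic terms satisfy
$$
\Var_n\Bigl(\sum_{i\in J}\zeta_{in}\Bigr)
=O_\Pb\left(nb_1+n^2b_0^db_1^{6}\right)r_n^2 .
$$
\end{prop}

\begin{prop}\label{P4}
The remainders satisfy
$$
\Var_n\Bigl(\sum_{i\in J}R_{in}\Bigr)
=O_\Pb\left(n^2b_0^db_1\right)r_n^3 .
$$
\end{prop}

\noindent
Samb (2012) states Proposition~\ref{P3} with $b_1^{7/2}$ in place of $b_1^6$.
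That version follows because $b_1\to0$. The other three conclusions are
unchanged.

\section{Intermediate results for the propositions}

Below, $n$ is large enough, and $c,C$ are positive constants which may change
from line to line but do not depend on $n$, $e$, the indices or the sample.
We write $\|\cdot\|$ for the maximum norm of $\R^d$. The operator $Q_j$
integrates out $\varepsilon_j$ and holds every other variable fixed.

\begin{lem}\label{var}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be independent, let $J$ be any fixed
subset of $\{1,\ldots,n\}$, and let $Z_i$, $i\in J$, be functions of
$\varepsilon_1,\ldots,\varepsilon_n$. Suppose that
\begin{itemize}
\item[\rm(a)] each $Z_i$ is a finite sum of square integrable terms, each of
which involves at most $q$ of the variables;
\item[\rm(b)] each variable $\varepsilon_j$ is involved in at most $M$ of the
$Z_i$.
\end{itemize}
Then
$$
\Var\Bigl(\sum_{i\in J}Z_i\Bigr)
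\leq 2q\sum_{i\in J}\E\bigl[Z_i^2\bigr]
+2M\sum_{i\in J}\E\bigl[(Q_iZ_i)^2\bigr].
$$
\end{lem}

\noindent
In our setting $M$ is of order $N$. The lemma is useful because this large
factor multiplies only the second sum. That sum is small in
Propositions~\ref{P2} and~\ref{P3}, where $Q_i$ averages a derivative of
$K_1$ against the smooth density $f$.

\begin{lem}\label{design}
Put $D_i=\{j:\|X_j-X_i\|\leq b_0/2\}$. There are events $\Omega_n$, determined
by $X_1,\ldots,X_n$ and with $\Pb(\Omega_n)\to1$, on which the weights are
well defined and, for all $i\in J$ and $j\leq n$,
$$
|w_{ij}|\leq\frac CN,\qquad
|\beta_{in}|\leq Cb_0^2,\qquad
\Card D_i\leq CN,\qquad
\Card\{k\in J:j\in D_k\}\leq CN .
$$
\end{lem}

\begin{lem}\label{mom}
On $\Omega_n$, for $i\in J$ and $k=1,2,3$,
$$
\E_n\bigl[\Sigma_{in}^{2k}\bigr]\leq CN^{-k},\qquad
\E_n\bigl[\Delta_{in}^{2k}\bigr]\leq Cr_n^k .
$$
\end{lem}

\begin{lem}\label{ker}
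Uniformly in $a\in\R$,
$$
\E\left[K_1^{(\ell)}\Bigl(\frac{\varepsilon-a}{b_1}\Bigr)^2\right]\leq Cb_1
\quad(\ell=1,2,3),
\qquad
\left|\E K_1^{(\ell)}\Bigl(\frac{\varepsilon-a}{b_1}\Bigr)\right|
\leq Cb_1^{\ell+1}\quad(\ell=1,2).
$$
\end{lem}

The appendix proves the four lemmas, quoting nothing deeper than Bernstein's
inequality.

The technique behind Lemma~\ref{var} is classical. We use the decomposition of
Hoeffding (1948) and Efron and Stein (1981), and adapt the proof of the
variance drop lemma of Madiman and Barron (2007, Lemma 2), which gives the
bound $M\sum_i\Var(Z_i)$ under (b) alone. The adaptation is to treat
$\sum_i(Z_i-Q_iZ_i)$ separately. This sum is a divergence in the sense of
Decreusefond and Halconruy (2019), and bounding a divergence through the
degree of its integrand is familiar from Malliavin calculus.

From Samb (2012) we keep the splitting of $\Delta_{in}$, the proof of
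Proposition~\ref{P1} with its use of Bernstein's inequality at the sample
points, and the estimates stated in Lemmas~\ref{mom} and~\ref{ker}. In
Lemma~\ref{design} the same Bernstein step also controls the denominators and
the numbers of neighbors. This removes the appeal to the uniform convergence
theorem of Einmahl and Mason (2005). The Marcinkiewicz--Zygmund inequality and
the kernel integrals weighted by powers of $\varepsilon$ are not needed either.

\section{Proofs of the auxiliary results}

We condition on the covariates and work on $\Omega_n$. This suffices, since
$\Pb(\Omega_n)\to1$ and a bound $\E_n[T^2]\leq Ca_n^2$ on $\Omega_n$ gives
$\Pb(|T|>ta_n)\leq\Pb(\Omega_n^c)+C/t^2$, hence $T=O_\Pb(a_n)$.

Under this conditioning $J$, $w_{ij}$ and $\beta_{in}$ are constants, and the
errors remain i.i.d.\ with density $f$. Since $w_{ii}=0$, neither
$\Sigma_{in}$ nor $\Delta_{in}$ involves $\varepsilon_i$. Moreover, the $i$th
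summand in each proposition involves only the $\varepsilon_j$ with $j\in D_i$.
By Lemma~\ref{design}, condition (b) of Lemma~\ref{var} therefore always holds
with $M=CN$.

\subsection*{Proof of Proposition \ref{P1}}

The first claim is part of Lemma~\ref{design}. The terms
$\beta_{in}\kappa_{1i}$ are conditionally independent. By Lemma~\ref{ker},
their sum has mean at most $Cnb_0^2b_1^2$ in absolute value and variance at
most $Cnb_0^4b_1$. The second claim follows.\eop

\subsection*{Proof of Proposition \ref{P2}}

The variables
$Z_i=\Sigma_{in}\kappa_{1i}=\sum_{j\neq i}w_{ij}\varepsilon_j\kappa_{1i}$ are
centered and satisfy (a) with $q=2$. As $Q_iZ_i=\Sigma_{in}\E[\kappa_{1i}]$,
Lemmas~\ref{mom} and~\ref{ker} give
$$
\E_n\bigl[Z_i^2\bigr]\leq Cb_1/N,\qquad
\E_n\bigl[(Q_iZ_i)^2\bigr]\leq Cb_1^4/N .
$$
By Lemma~\ref{var}, the conditional second moment of $\sum_{i\in J}Z_i$ is at
most $C(nb_1/N+nb_1^4)=C(b_1/b_0^d+nb_1^4)$.\eop

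\subsection*{Proof of Proposition \ref{P3}}

Expanding the square in
$\zeta_{in}=(\beta_{in}+\sum_jw_{ij}\varepsilon_j)^2\kappa_{2i}$ shows that
(a) holds with $q=3$. As $Q_i\zeta_{in}=\Delta_{in}^2\E[\kappa_{2i}]$,
Lemmas~\ref{mom} and~\ref{ker} give
$$
\E_n\bigl[\zeta_{in}^2\bigr]\leq Cb_1r_n^2,\qquad
\E_n\bigl[(Q_i\zeta_{in})^2\bigr]\leq Cb_1^6r_n^2 .
$$
By Lemma~\ref{var},
$\Var_n(\sum_{i\in J}\zeta_{in})\leq C(nb_1+nNb_1^6)r_n^2$.\eop

\subsection*{Proof of Proposition \ref{P4}}

Since $\Card D_i\leq CN$, condition (a) holds with $q=CN$. The point
$a=e+t\Delta_{in}$ does not involve $\varepsilon_i$, so Jensen's inequality
and Lemma~\ref{ker} give
$$
(Q_iR_{in})^2\leq Q_i\bigl[R_{in}^2\bigr]
\leq\Delta_{in}^6\int_0^1
Q_i\left[K_1^{(3)}\Bigl(\frac{\varepsilon_i-t\Delta_{in}-e}{b_1}\Bigr)^2\right]dt
\leq Cb_1\Delta_{in}^6 .
$$
By Lemma~\ref{mom}, both $\E_n[R_{in}^2]$ and $\E_n[(Q_iR_{in})^2]$ are at
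most $Cb_1r_n^3$. Lemma~\ref{var} then yields
$\Var_n(\sum_{i\in J}R_{in})\leq CnNb_1r_n^3$.\eop

\section*{Appendix: Proofs of the intermediate results}
\setcounter{equation}{0}
\renewcommand{\theequation}{\arabic{equation}}

\subsection*{Proof of Lemma \ref{var}}

By independence, $Q_1,\ldots,Q_n$ are commuting orthogonal projections on the
space of square integrable functions of $\varepsilon_1,\ldots,\varepsilon_n$.
Hence the operators
$$
H_A=\prod_{j\in A}(\mathrm{Id}-Q_j)\prod_{j\notin A}Q_j,
\qquad A\subset\{1,\ldots,n\},
$$
are mutually orthogonal projections with sum $\mathrm{Id}$, and
$H_\emptyset=\E$. Thus
\begin{equation}\label{pyth}
\sum_{A\neq\emptyset}\E\bigl[(H_AZ)^2\bigr]=\Var(Z)\leq\E\bigl[Z^2\bigr].
\end{equation}
Note that $H_AZ=0$ unless $Z$ involves every $\varepsilon_j$ with $j\in A$,
and that $H_A=H_AQ_i$ when $i\notin A$.

Fix $A\neq\emptyset$ and split
$$
H_A\sum_{i\in J}Z_i=\sum_{i\in J\cap A}H_AZ_i+\sum_{i\in J\setminus A}H_AZ_i .
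$$
The first sum has at most $q$ nonzero terms: this is obvious if
$\Card A\leq q$, and otherwise all its terms vanish by (a). The second has at
most $M$ nonzero terms, by (b) applied to any one $j\in A$, and in it
$H_AZ_i=H_AQ_iZ_i$. The Cauchy--Schwarz inequality therefore gives
$$
\Bigl(H_A\sum_{i\in J}Z_i\Bigr)^2
\leq2q\sum_{i\in J}(H_AZ_i)^2+2M\sum_{i\in J}(H_AQ_iZ_i)^2 .
$$
Take expectations, sum over $A\neq\emptyset$, and use (\ref{pyth}).\eop

\subsection*{Proof of Lemma \ref{design}}

By $(A_1)$--$(A_3)$, we have $g\geq c$ on $\X_0$, and $g$, $m$ and their
derivatives up to order two are bounded on a compact neighborhood of the
closure of $\X_0$. For $x\in\X_0$, consider
$$
\psi_1(x,y)=\one(\|y-x\|\leq b_0),\quad
\psi_2(x,y)=K_0\Bigl(\frac{y-x}{b_0}\Bigr),\quad
\psi_3(x,y)=\frac{m(y)-m(x)}{b_0}\,\psi_2(x,y).
$$
All three satisfy $|\psi_\ell|\leq C\psi_1$. The substitution $y=x+b_0z$
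gives, uniformly in $x\in\X_0$,
\begin{equation}\label{means}
\begin{gathered}
\E\psi_1(x,X)\leq Cb_0^d,\qquad
\E\psi_2(x,X)=b_0^d\bigl(g(x)+O(b_0)\bigr),\\
\E\psi_3(x,X)=b_0^d\int\bigl(g(x)\,z^\top\nabla m(x)+O(b_0)\bigr)K_0(z)\,dz
=O(b_0^{d+1}),
\end{gathered}
\end{equation}
where the last step uses that $K_0$ is even.

Bernstein's inequality (see Boucheron, Lugosi and Massart, 2013, Chapter 2)
states that a sum $S$ of independent variables, each within $B$ of its mean,
satisfies
$$
\Pb(|S-\E S|>t)\leq2\exp\left(-\frac{t^2}{2\Var(S)+2Bt/3}\right),\qquad t>0 .
$$
We apply it to $S_{\ell i}=\sum_{j\neq i}\psi_\ell(X_i,X_j)$ given
$X_i=x\in\X_0$, with $t=Nb_0$. Here $B\leq C$, and the variance is at most
$Cn\E\psi_1(x,X)\leq CN$. Let $\Omega_n$ be the event that
$$
\bigl|S_{\ell i}-\E[S_{\ell i}\mid X_i]\bigr|\leq Nb_0
\quad\text{for all } i\in J \text{ and } \ell=1,2,3 .
$$
A union bound gives $\Pb(\Omega_n^c)\leq6n\exp(-cNb_0^2)$, which tends to zero
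by $(A_8)$. On $\Omega_n$, (\ref{means}) yields, for all $i\in J$,
$$
S_{1i}\leq CN,\qquad S_{2i}\geq cN,\qquad|S_{3i}|\leq CNb_0 .
$$
The first three claims follow, because $w_{ij}=\psi_2(X_i,X_j)/S_{2i}$ for
$j\neq i$, $\beta_{in}=b_0S_{3i}/S_{2i}$, and $\Card D_i\leq1+S_{1i}$ with
$N\to\infty$. For the last claim, suppose that $\{k\in J:j\in D_k\}$ has an
element $i$. Each of its elements $k$ then satisfies $\|X_k-X_i\|\leq b_0$, so
there are at most $1+S_{1i}\leq CN$ of them.\eop

\subsection*{Proof of Lemma \ref{mom}}

Expand
$$
\E_n\bigl[\Sigma_{in}^6\bigr]
=\sum_{j_1,\ldots,j_6\in D_i}w_{ij_1}\cdots w_{ij_6}\,
\E[\varepsilon_{j_1}\cdots\varepsilon_{j_6}].
$$
A term vanishes if some index occurs in it exactly once. The other terms have
at most three distinct indices, so there are at most
$3^6(\Card D_i)^3\leq CN^3$ of them. By H\"older's inequality, each is at most
$(C/N)^6\E\varepsilon^6$ in absolute value. Hence
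$\E_n[\Sigma_{in}^6]\leq CN^{-3}$, and
$\E_n[\Delta_{in}^6]\leq C(b_0^{12}+N^{-3})\leq Cr_n^3$. Jensen's inequality
gives the cases $k=1,2$.\eop

\subsection*{Proof of Lemma \ref{ker}}

The first expectation equals $b_1\int K_1^{(\ell)}(v)^2f(a+b_1v)\,dv$. After
$\ell$ integrations by parts, the second equals
$$
b_1\int K_1^{(\ell)}(v)f(a+b_1v)\,dv
=(-1)^\ell b_1^{\ell+1}\int K_1(v)f^{(\ell)}(a+b_1v)\,dv .
$$
Both bounds now follow from $(A_5)$ and $(A_7)$.\eop

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration
Inequalities: A Nonasymptotic Theory of Independence.} Oxford University Press.
\item Decreusefond, L. and Halconruy, H. (2019). Malliavin and Dirichlet
structures for independent random variables. {\it Stochastic Process. Appl.}
{\bf 129}, 2611--2653. arXiv:1707.07915.
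\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance.
{\it Ann. Statist.} {\bf 9}, 586--596.
\item Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of
kernel-type function estimators. {\it Ann. Statist.} {\bf 33}, 1380--1403.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.
\item Madiman, M. and Barron, A. (2007). Generalized entropy power
inequalities and monotonicity properties of information. {\it IEEE Trans.
Inform. Theory} {\bf 53}, 2317--2329. arXiv:cs/0605047.
\item Samb, R. (2010). Nonparametric kernel estimation of the probability
density function of regression errors using estimated residuals.
arXiv:1010.0439.
\item Samb, R. (2011). Later version of the preceding paper. arXiv:1108.1945.
\item Samb, R. (2012). Auxiliary results for ``Nonparametric kernel estimation
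of the probability density function of regression errors using estimated
residuals''. arXiv:1203.5648.
\end{list}

\end{document}
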